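# Common Knowledge and Coordination without a Global Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-based common knowledge relates what agents know at given readings of their clocks, and tightly timed coordination requires it. With a global clock it arises through a communication structure called a broom. We study what replaces the broom when clocks are imperfect. The setting is a reliable, strongly connected network in continuous time, whose agents send full information over FIFO channels with uncertain but bounded delays. A *besom* is a set of nodes whose joint past contains an input and proves that each of them will be heard in time by all participants. If clocks have unknown offsets but do not drift, an input is common knowledge among a finite set of nodes exactly when a besom exists. This yields a protocol that responds as early as possible in every run, and a polynomial-time test for integer data written in unary. If clocks drift within known bounds, the equivalence still holds for two nodes. For three nodes it fails: under any positive drift bound, together with bounds on the skew at one clock reading, common knowledge can hold without a besom, and deciding it is PSPACE-hard.

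## 1 Introduction

Ben-Zvi and Moses [2] index knowledge operators by *nodes*, which are agent-time pairs. They show that agents who respond to a spontaneous event at prescribed time differences must have node-based common knowledge of it. They also show that such knowledge requires a *broom*: one node that has heard of the event, and whose messages are guaranteed to reach every responder in time. Their analysis assumes a global clock.

The operators are of particular interest when there is no such clock. Under temporal imprecision ordinary common knowledge cannot be gained, whereas common knowledge at given *local* clock readings can [11]. Agents can therefore still agree to act when their own clocks show the same value. What communication does this take, and how early can it be done? Gonczarowski [6] raises the question of extending the theory to models without a shared clock. Dan, Manohar and Moses [5] characterize one level of knowledge in such a model. We know of no earlier characterization of common knowledge there.

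The difficulty is a circularity. Whether a message will arrive by a given reading depends on how the clocks are aligned. Agents learn the alignment from messages, and this helps only if those messages are commonly known in turn. Moreover, the usual way of removing knowledge from a run, by delaying messages, can now create knowledge. A slow message reveals something about the clocks.

We resolve the circularity with a structure that certifies itself. We call it a *besom*, after the broom made by binding twigs together. All results concern the full-information, continuous-time model of Section 3. The main contributions are:

- A besom always suffices for common knowledge of an input. If the clocks do not drift, it is also necessary, for any finite set of nodes and any known bounds on the offsets, including none (Theorems 1 and 2).
- Without drift, besoms determine the earliest possible tightly timed response in every run. They can be found in polynomial time for integer data written in unary (Theorems 3 and 4).
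- Under bounded drift, besoms remain necessary for two nodes, and more generally for two internally synchronized groups of nodes (Theorem 5).
- For three nodes, arbitrarily small drift changes the picture. With suitable bounds on the skew at one reading, besoms are not necessary and common knowledge is PSPACE-hard. Exponentially many levels of knowledge can hold without it (Theorem 6).

Sections 2 and 3 give the semantics and the model, and Section 4 reviews earlier work. Section 5 introduces besoms and treats drift-free clocks. Section 6 treats drift, and Section 7 concludes. The proofs are in the Appendix.

## 2 Node-based Semantics

A node $\langle i,t\rangle$ is the moment at which the clock of agent $i$ reads $t$. For runs $r,r'$ of a system $\mathcal R$, write $r\sim_\alpha r'$ if the local state at node $\alpha$ is the same in both. Throughout, $A$ is a finite nonempty set of nodes and $e$ is an external input.

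**Definition 1** (after [2]).

- $(\mathcal R,r)\models\mathsf{occurred}(e)$ iff $e$ occurs in $r$.
- $(\mathcal R,r)\models K_\alpha\varphi$ iff $(\mathcal R,r')\models\varphi$ for all $r'\sim_\alpha r$.
- $E_A\varphi$ is the conjunction of $K_\alpha\varphi$ over $\alpha\in A$, and $C_A\varphi$ holds iff $E_A^m\varphi$ holds for all $m\ge1$.

Let $\approx$ be the transitive closure of $\bigcup_{\alpha\in A}\sim_\alpha$. Then $C_A\varphi$ holds in $r$ exactly if $\varphi$ holds in every $r'\approx r$.

## 3 The Real-Time Model

**Network.** There are $n\ge2$ agents in a strongly connected directed network. Each channel $(i,j)$ has delay bounds $0<L_{ij}<U_{ij}<\infty$. Let $D(i,j)$ be the distance from $i$ to $j$ under the weights $U$. For nodes $v,w$, let $D(v,w)$ be the distance between their agents.

**Clocks.** Readings range over $\mathbb R$. A *clock specification* is a family of inequalities $T(v)-T(u)\le c$ on a function $T$ that gives each node its real time. Its solutions are called *timings*. We require the specification to imply, for some $\kappa\ge1$, that
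$$(t'-t)/\kappa\;\le\;T\langle i,t'\rangle-T\langle i,t\rangle\;\le\;\kappa\,(t'-t)\qquad(t<t').$$
It may also bound the skew between clocks, but need not. The clocks are *drift-free* if we can take $\kappa=1$. A timing then has the form $T\langle i,t\rangle=t+o_i$ for a vector $o$ of offsets.

**Runs.** Every agent continuously sends its whole history on all its channels, which are FIFO. What $j$ has received from $i$ by reading $t$ is thus determined by the timestamp $h_{ij}(t)$ of the newest message. A *run* consists of a timing $T$, a nondecreasing right-continuous function $h_{ij}$ for each channel, and a placement of external inputs. It must satisfy
$$L_{ij}\;\le\;T\langle j,t\rangle-T\langle i,h_{ij}(t)\rangle\;\le\;U_{ij}.\tag{1}$$
We call the middle term the *age* at $\langle j,t\rangle$. Each input belongs to one agent, and occurs at any one of its nodes or not at all. The system $\mathcal R$ consists of all runs.

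**Causality.** Potential causality $\rightsquigarrow$ [13] is the least transitive relation with $\langle i,t\rangle\rightsquigarrow\langle i,t'\rangle$ for $t\le t'$, and $\langle i,h_{ij}(t)\rangle\rightsquigarrow\langle j,t\rangle$. For a set $S$ of nodes, $\mathsf{past}(r,S)$ is the set of nodes that precede some member of $S$.

A *cut* is a set $X=\{\langle i,t\rangle:t\le x_i\}$, which we identify with the vector $x\in\mathbb R^n$. Its *top nodes* are the $\langle i,x_i\rangle$. It is *consistent* if $h_{ij}(x_j)\le x_i$ for every channel. The past of a node or of a cut is a consistent cut, since only simple paths of the network need to be followed.

Two runs *agree on* a set of nodes if they have the same inputs and the same values $h_{ij}(t)$ at these nodes. Their timings may differ. Full information means that $r\sim_\alpha r'$ iff $r$ and $r'$ agree on $\mathsf{past}(r,\alpha)$.

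A timing *fits $r$ on $X$* if it satisfies (1), with the functions $h_{ij}$ of $r$, at all nodes of $X$. Let $Z(r,X)$ be the set of these timings. A timing *fits $r$* if it does so at all nodes.

## 4 Previous Findings

Chandy and Misra [4] proved that knowledge gain in asynchronous systems requires message chains. Ben-Zvi and Moses [2, 3] developed the analogous theory for discrete time with a global clock and bounded delays. There $\langle i,t\rangle$ is guaranteed to reach $\langle j,t'\rangle$ if $t+D(i,j)\le t'$. A broom for an input at $\alpha_0$ and a set $A$ is a node $\theta$ with $\alpha_0\rightsquigarrow\theta$ that is guaranteed to reach all of $A$. They prove that common knowledge of the input requires a broom. Sufficiency under full information is treated in [1].

Common knowledge at local clock readings goes back to the timestamped common knowledge of Halpern and Moses [11]; see also Neiger and Toueg [16]. Panangaden and Taylor [17] define common knowledge along consistent cuts. Gonczarowski and Moses [7, 8] relate more general variants to coordination through fixed points and co-occurring events. Those results are epistemic and apply to very general systems. Our question is which communication brings the knowledge about.

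We use the standard tools of clock synchronization: shifting clocks [10, 14], and treating a view as a system of difference constraints with extremal solutions [18]. The zigzags of [5] are paths in such a system. They capture what a single node knows about timed precedence, and Definition 2 below is the corresponding notion for a cut.

Moses and Tuttle [15] showed that testing for common knowledge is NP-hard under generalized omission failures. Our hardness result involves no failures. It rests on a theorem of Gopalan et al. [9], and its intermediate problem is in the spirit of the constraint logic of Hearn and Demaine [12].

## 5 Common Knowledge and Besoms

Without a global clock, a guarantee is relative to what is known about the timing.

**Definition 2** (Certified guarantee). For a consistent cut $X$ of $r$, write $v\dashrightarrow_X\alpha$ if $T(v)+D(v,\alpha)\le T(\alpha)$ for every $T\in Z(r,X)$.

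**Definition 3** (Besom). A *besom* for $\langle\alpha_0,A\rangle$ in $r$ is a set $\Theta$ of nodes, at most one per agent, whose past $X=\mathsf{past}(r,\Theta)$ satisfies:

1. $\alpha_0\in X$, and
2. $\theta\dashrightarrow_X\alpha$ for all $\theta\in\Theta$ and $\alpha\in A$.

The evidence for the guarantees must lie inside the very cut whose delivery they guarantee. With a global clock no evidence is needed, and a besom exists exactly when a broom does. In general, several nodes may have to vouch for one another.

*Example.* Alice ($a$) and Bob ($b$) have drift-free clocks, and both channels between them have bounds $[1,5]$. Their offsets happen to be equal. On both channels $h(t)=t-3$ for $t<0$ and $h(t)=t-1$ for $t\ge0$. Alice receives an input at $\langle a,0\rangle$, and $A=\{\langle a,5\rangle,\langle b,5\rangle\}$.

The early messages show only that $|o_a-o_b|\le2$. The fast message at $\langle b,0\rangle$ proves $o_a\le o_b$, so that $\langle a,0\rangle$ will reach Bob in time. Symmetrically, the message at $\langle a,0\rangle$ proves that $\langle b,0\rangle$ will reach Alice in time. These two nodes form a besom, and no single node does.

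Now let the channel into Bob speed up at reading $1/2$ instead of $0$. At reading $5$ both agents know that their offsets are equal, so both know that $\langle a,0\rangle$ was a broom. But the evidence came too late, and there is no besom. By Theorem 2, the input is not common knowledge.

**Theorem 1.** Let $e$ occur at $\alpha_0$ in $r$. If $r$ contains a besom for $\langle\alpha_0,A\rangle$, then $(\mathcal R,r)\models C_A\mathsf{occurred}(e)$.

The converse is our main result.

**Theorem 2** (Common Knowledge Gain). Assume that the clocks are drift-free, and let $e$ occur at $\alpha_0$ in $r$. If $(\mathcal R,r)\models C_A\mathsf{occurred}(e)$, then $r$ contains a besom for $\langle\alpha_0,A\rangle$.

To prove it we must erase uncertified parts of a run without creating new certificates. We hide one agent at a time, by pushing everyone else's part of the cut forward in small, equal steps. Each step rules out some timings. Because clocks do not drift, the cut advances at least as fast as the uncertainty shrinks, and the next step remains possible.

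Call a drift-free instance *integral* if the following hold:

- The delay bounds, the readings in $A\cup\{\alpha_0\}$, and any bounds on the differences $o_j-o_i$ are integers.
- Each $h_{ij}$ is a shift by an integer on $t<0$.
- On each interval $[t,t+1)$ with $t\in\mathbb N$, each $h_{ij}$ is an integer constant. These constants are listed as far as the past of $A$ extends.

**Theorem 3.** For integral drift-free instances with numbers in unary, $C_A\mathsf{occurred}(e)$ can be decided in polynomial time. The local state at any one node of $A$ suffices as input.

We now adapt the Tightly Timed Response problem of [2] to local clocks. Responses are chosen on the basis of local states and do not affect the communication.

**Definition 4** (Tightly Timed Response). Given agents $i_1,\dots,i_k$ and integers $\delta_1,\dots,\delta_k$, let $A_t=\{\langle i_m,t+\delta_m\rangle:m\le k\}$. A protocol solves the problem if nobody responds in runs without $e$, and in every run with $e$ the responses occur exactly at the nodes of $A_t$ for some integer $t$.

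**Theorem 4.** Responding at the least integer $t$ for which $C_{A_t}\mathsf{occurred}(e)$ holds solves Tightly Timed Response, and no solution responds earlier in any run. With drift-free clocks, this is the least $t$ for which there is a besom for $\langle\alpha_0,A_t\rangle$, where $\alpha_0$ is the node of $e$.

## 6 Common Knowledge and Drift

Call a set of nodes *rigid* if the real-time differences among its members are the same in all timings. Every single node is rigid.

**Theorem 5.** Under any clock specification, let $A$ be a union of two rigid sets, and let $e$ occur at $\alpha_0$ in $r$. Then $(\mathcal R,r)\models C_A\mathsf{occurred}(e)$ iff $r$ contains a besom for $\langle\alpha_0,A\rangle$.

Besoms therefore govern the earliest response of two agents, however the clocks in the network drift within their bounds. A third participant makes an essential difference.

**Theorem 6.** Fix a rational $0<\rho<1$. Consider instances in which:

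- the clock specification consists of rate bounds within $[1-\rho,1+\rho]$ and finitely many inequalities between nodes with reading $0$;
- each $h_{ij}$ in the given run is piecewise linear with at most three pieces;
- $A$ has three nodes, all occurring within a constant time of $e$.

For this class of instances:

1. Deciding $C_A\mathsf{occurred}(e)$ is PSPACE-hard.
2. In some instance $C_A\mathsf{occurred}(e)$ holds and there is no besom.
3. There are instances with arbitrarily large $n$ in which $C_A\mathsf{occurred}(e)$ fails, although $E_A^m\mathsf{occurred}(e)$ holds for $m=2^{\Omega(\sqrt n)}$.

Unless $\mathrm{NP}=\mathrm{PSPACE}$, no efficiently checkable structure of polynomial size can replace the besom for these instances. By Theorem 4, it is also PSPACE-hard to decide whether the earliest solution for three responders has responded by a given node. Part 3 contrasts with the proof in [2], where $|A|(d+1)$ levels of knowledge, after elapsed time $d$, already force a broom.

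## 7 Conclusions

For drift-free clocks, the connection between communication, common knowledge and coordination survives the loss of synchrony, with the besom in place of the broom. Under drift it survives for two participants, and for three it can be as hard as polynomial-space computation.

Several questions remain. Our proofs use arbitrarily small shifts of time, and we claim nothing about integer time. We give no algorithm for the drifting case. Theorem 6 uses skew bounds at one reading, and we have not proved it for rate bounds alone. Finally, Definition 4 constrains clock readings, and it would be valuable to treat constraints on the real times of responses in the same way.

## A Proofs

### A.1 Preliminaries and sufficiency

Write $s^+=\max(s,0)$ and $\ell=\min L_{ij}$. A vector $z\in\mathbb R^n$ is *tame* if $z_j\le z_i+U_{ij}$ for every channel. Then $z_j\le z_i+D(i,j)$ for all $i,j$. We use four elementary facts.

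**(F1)** In a run with timing $T$, if $T(v)+D(v,\alpha)\le T(\alpha)$ then $v\rightsquigarrow\alpha$. This follows by applying (1) backwards along a shortest path.

**(F2)** If $X$ is consistent and $T\in Z(r,X)$, then by (1) the $T$-times of the top nodes of $X$ form a tame vector. By the rate bounds, $T(v)-T(w)$ is therefore bounded over $Z(r,X)$ for fixed $v,w$. Likewise, some cut contains the past of $A$ in every run that agrees with $r$ on $X$.

**(F3)** Inequalities $T(v)-T(u)\le c$ are preserved by adding a constant, and by pointwise suprema and infima whose values are finite. This applies to timings, to the sets $Z(r,X)$ and to tame vectors.

**(F4)** Replacing the timing of a run by another one that fits it changes no local state.

Put $b_j(T)=\min_{\alpha\in A}\big(T(\alpha)-D(j,\alpha)\big)$. The vector $b(T)$ is tame. A node $v$ of agent $j$ *escapes under* $T$ if $T(v)>b_j(T)$. For $\gamma>0$, let $B_\gamma(T)$ be the cut consisting, on each agent $j$, of the nodes with $T(v)\le b_j(T)+\gamma$. Its top nodes escape under $T$.

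**Proof of Theorem 1.** Let $X$ be the past of the besom, and let $r'$ agree with $r$ on $X$. The timing of $r'$ belongs to $Z(r,X)$. By (F1), $X\subseteq\mathsf{past}(r',\alpha)$ for every $\alpha\in A$. So any $r''\sim_\alpha r'$ also agrees with $r$ on $X$. By induction, every run $r'\approx r$ agrees with $r$ on $X$, and hence contains $e$. ∎

### A.2 Necessity without drift

Two timings are *parallel* if their difference is constant on each agent. Without drift, all timings are parallel. The next two lemmas hold under any clock specification.

**Lemma 1** (Replacement). Let $r$ and $r'$ agree on a consistent cut $X$. Suppose that $T_1,\dots,T_n$ are parallel timings, each fitting both runs, and that $\langle j,x_j\rangle$ escapes under $T_j$ for each $j$. Then $r\approx r'$.

**Proof.** Rename every node by its $T_1$-time. A timing parallel to $T_1$ is then an offset vector. By (F2), fix a cut $H$ that contains the past of $A$ in all runs agreeing with $r$ on $X$. Every pair of runs below agrees with $r$ on $X$, so $H$ stays fixed. We use induction on
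$$\Pi(X)=\sum_j\big\lceil (H_j-x_j)^+/\ell\big\rceil .$$

*Reduction to one agent.* Condition (1) concerns each channel separately. We can therefore pass from $r$ to $r'$ by replacing the incoming messages and inputs of one agent at a time, and every $T_j$ fits the intermediate runs. So assume that $r$ and $r'$ differ only at one agent $p$. If $x_p\ge H_p$, they agree on $H$ and we are done. Assume $x_p<H_p$.

*Normalization.* Let $Z$ be the set of offset vectors with $o_p=0$ that are timings fitting both runs. By (F2) and (F3), $Z$ has a least element. Shift the names on each agent so that this element is $0$. This does not change $\Pi$. Now every $o\in Z$ is nonnegative, and by (F3), $(o-\lambda)^+\in Z$ for all $\lambda\ge0$.

By hypothesis there is a $\delta>0$ such that, for each $j$, some $o^j\in Z$ and some $\langle c_j,t_j\rangle\in A$ satisfy
$$x_j+o^j_j+D(j,c_j)\;>\;t_j+o^j_{c_j}+\delta.\tag{2}$$

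*The moving cut.* Define
$$y_j=\max(x_j,x_p),\qquad f_j=x_p+D(p,j),\qquad y^\lambda=\min(y+\lambda,\,f).$$
The cut $y$ is the union of $X$ and the nodes with reading at most $x_p$. The latter cut is consistent because $0$ fits both runs, so $y$ is consistent in both. By (F2), $y+o$ is tame for every $o\in Z$, and hence $y+o\le f$. In particular $y^0=y$, and $y^\lambda_p=x_p$ for all $\lambda\geq 0$.

Checking the cases $\lambda\le o_j$ and $\lambda>o_j$ in each coordinate gives
$$y^\lambda+(o-\lambda)^+\;=\;\min\big(\max(y+o,\;y+\lambda),\;f\big).\tag{3}$$
The vectors $y+o$, $y+\lambda$ and $f$ are tame. So the vector in (3) is tame, and it is at least $y+o$.

*The runs.* Let $r_0=r$. Obtain $r_k$ from $r_{k-1}$ as follows. Put $z=y^{k\delta}$, and on every channel $(i,j)$ with $j\ne p$ replace $h_{ij}(t)$ by
$$\min\{h_{ij}(t),\;z_i+(t-z_j)^+\}.$$
Ages do not decrease. Under offsets $o$, any age that changes becomes at most $z_j+o_j-z_i-o_i$. Thus an offset vector that fits $r_{k-1}$ also fits $r_k$, provided $z+o$ is tame.

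For $\lambda\ge k\delta$ and $o\in Z$, the vector $(o-\lambda)^+$ equals $(o'-k\delta)^+$ for some $o'\in Z$. By (3) and induction on $k$, it fits $r_0,\dots,r_k$. In particular $0$ fits them all, so they are runs.

The cut $y^{k\delta}$ is consistent in $r_k$. Hence $r_{k+1}$ agrees with $r_k$ on it. These two runs also agree on all nodes of $p$. Let $Y_k$ be $y^{k\delta}$ with its $p$-coordinate raised to $x_p+\ell$. It is still consistent, since $h_{ip}(x_p+\ell)\le x_p\le y_i$. Moreover $Y_k\supseteq X$ and $\Pi(Y_k)<\Pi(X)$.

For each $j$, the vector $\tilde o=(o^j-(k+1)\delta)^+$ fits both $r_k$ and $r_{k+1}$. By (3),
$$y_j^{k\delta}+\tilde o_j\;\ge\;x_j+o^j_j-\delta,\qquad\text{while}\qquad\tilde o_{c_j}\le o^j_{c_j}.$$
By (2), the top node of $Y_k$ on $j$ escapes under $\tilde o$. The induction hypothesis gives $r_k\approx r_{k+1}$.

*Conclusion.* Construct $r'_k\approx r'$ in the same way. For large $k$ we have $y^{k\delta}=f$. The runs $r_k$ and $r'_k$ differ only at nodes of $p$ after $x_p=f_p$, so they agree on the consistent cut $f$. By (2) with $j=p$, this cut contains $\langle c_p,t_p\rangle\in A$. Hence $r_k\approx r'_k$, and so $r\approx r'$. ∎

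**Lemma 2** (Limit). Let $X_0\supseteq X_1\supseteq\cdots$ be consistent cuts of $r$ that contain $\alpha_0$. Suppose that for each $\alpha\in A$ the following holds for infinitely many $k$: every node of $X_{k+1}$ precedes some $w\in X_k$ such that
$$T(w)+D(w,\alpha)\le T(\alpha)+2^{-k}\quad\text{for all }T\in Z(r,X_k).\tag{4}$$
Then $r$ contains a besom for $\langle\alpha_0,A\rangle$.

**Proof.** The set $X=\bigcap X_k$ contains $\mathsf{past}(r,\alpha_0)$, so it is a consistent cut. Let $\Theta$ be the set of its $\rightsquigarrow$-maximal nodes. These are top nodes, and $X=\mathsf{past}(r,\Theta)$.

Fix $\theta\in\Theta$ and $\alpha\in A$, and take nodes $w_k$ with $\theta\rightsquigarrow w_k$ as in (4). Along a subsequence they lie on one agent and converge to a node $w\in X$. Right-continuity gives $\theta\rightsquigarrow w$, so $w=\theta$.

Suppose that some $T'\in Z(r,X)$ has $T'(\theta)+D(\theta,\alpha)>T'(\alpha)$. We construct a timing $T''$ with the same property that belongs to $Z(r,X_k)$ for all large $k$. This contradicts (4), since $w_k\to\theta$.

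Let $T$ be the timing of $r$, and let $g=T'-T$. Consider the finitely many values of $g$ at the nodes $\langle j,x_j\rangle$ and $\langle i,h_{ij}(x_j)\rangle$. Choose a nondecreasing 1-Lipschitz function $\phi:\mathbb R\to\mathbb R$ that is constant near each of these values. It can be taken as close to the identity as we like, uniformly. Put $T''=T+\phi\circ g$.

Each difference $T''(v)-T''(u)$ lies between the corresponding differences for $T$ and $T'$. So $T''\in Z(r,X)$. If $\phi$ is close enough to the identity, then $T''(\theta)+D(\theta,\alpha)>T''(\alpha)$.

It remains to check (1) just above $X$. Fix a channel, and let $v=\langle j,x_j\rangle$ and $u=\langle i,h_{ij}(x_j)\rangle$.

- If $\phi(g(u))=\phi(g(v))$, then by right-continuity the ages slightly after $v$ are the same under $T''$ as under $T$.
- Otherwise, since $\phi$ is constant near $g(v)$, the age at $v$ under $T''$ lies strictly between its values under $T$ and $T'$. It therefore lies in the open interval $(L_{ij},U_{ij})$. By right-continuity, so do the ages slightly after $v$.

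As $X_k$ decreases to $X$, we get $T''\in Z(r,X_k)$ for large $k$. ∎

Call a consistent cut $X$ of $r$ *loose* if each of its top nodes escapes under some timing in $Z(r,X)$. Let $X_0$ be the set of nodes that occur in $r$ at most one time unit after the last node of $A$. This cut is consistent and loose, and it contains $A$.

**Proof of Theorem 2.** For a consistent cut $X$, let $r[X]$ be the run that agrees with $r$ on $X$, has no other inputs, and has
$$h_{ij}(t)=h_{ij}(x_j)+t-x_j\qquad(t>x_j).$$
Since clocks do not drift, ages stay constant after $X$. So every timing in $Z(r,X)$ fits $r[X]$. Clearly $r\approx r[X_0]$.

Given a loose cut $X_k$, define
$$G_k=\bigcap_{T\in Z(r,X_k)}B_{2^{-k}}(T),\qquad X_{k+1}=\mathsf{past}(r,\,X_k\cap G_k)\subseteq X_k.$$
By (F2), $G_k$ is a cut. Each of its top nodes is a limit of top nodes of cuts $B_{2^{-k}}(T)$, so it escapes under some $T\in Z(r,X_k)$.

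Each top node of $X_{k+1}$ is at or after a top node of $X_k$ or of $G_k$. It therefore escapes under some timing in $Z(r,X_k)\subseteq Z(r,X_{k+1})$. Thus $X_{k+1}$ is loose. These timings are parallel, and they fit both $r[X_k]$ and $r[X_{k+1}]$, which agree on $X_{k+1}$. Lemma 1 gives $r[X_k]\approx r[X_{k+1}]$.

If $C_A\mathsf{occurred}(e)$ holds in $r$, then $e$ occurs in every $r[X_k]$. So $\alpha_0\in X_k$ for all $k$, and Lemma 2 yields a besom. ∎

### A.3 The algorithm and the protocol

**Proof of Theorem 3.** Start with $X=\mathsf{past}(r,\alpha)$ for any $\alpha\in A$, and repeat
$$X\;\leftarrow\;\mathsf{past}\big(r,\{v\in X: v\dashrightarrow_X\beta\text{ for all }\beta\in A\}\big).$$
Reject if $e$ does not occur in $X$, and accept if it does and $X$ is unchanged.

The update is monotone in $X$, so the past of any besom stays inside $X$. At a fixed point, the top nodes of the set in braces form a besom. By Theorems 1 and 2, the answer is correct.

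For an integer cut, $Z(r,X)$ is given by polynomially many integer bounds on differences of offsets. The maxima $d(c,j)$ of $o_j-o_c$ are integers, computable by shortest paths. We have $\langle j,t\rangle\dashrightarrow_X\langle c,t'\rangle$ iff $t+d(c,j)+D(j,c)\le t'$. So $X$ remains an integer cut. Each round that continues lowers a coordinate while keeping $X\supseteq\mathsf{past}(r,\alpha_0)$. Hence there are polynomially many rounds. ∎

**Proof of Theorem 4.** Suppose that a solution responds at $A_t$ in $r$, and that $r'\sim_\alpha r$ with $\alpha\in A_t$. The response at $\alpha$ also occurs in $r'$, and hence all responses do, at $A_t$. By induction, $C_{A_t}\mathsf{occurred}(e)$ holds in $r$. So no solution responds earlier than the stated rule.

The truth of $C_{A_t}\mathsf{occurred}(e)$ is determined by the local state at each node of $A_t$. It is monotone in $t$, because agents recall their histories. It fails when the nodes of $A_t$ occur before $e$. If $e$ occurs, it holds for large $t$, since $\{\alpha_0\}$ is then a besom by (F2). So the rule is a solution. The last claim follows from Theorems 1 and 2. ∎

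### A.4 Two rigid sets

For a consistent cut $X$ and $T\in Z(r,X)$, define the *slow extension* $r[X,T]$. It has timing $T$, agrees with $r$ on $X$, and has no other inputs. For $t>x_j$, its value $h_{ij}(t)$ is the larger of $h_{ij}(x_j)$ and the reading $s$ with
$$T\langle i,s\rangle+U_{ij}=T\langle j,t\rangle.$$
This is a run. Since $b(T)$ is tame, $X\cup B_\gamma(T)$ is consistent in it for every $\gamma>0$.

**Lemma 3** (Sliding). Let $T,T'\in Z(r,X)$, and suppose that each top node of $X$ escapes under $T$ or under $T'$. Then $r[X,T]\approx r[X,T']$.

**Proof.** Choose $0<\delta\le\min(U_{ij}-L_{ij})$ so that each top node $w=\langle j,x_j\rangle$ satisfies
$$T(w)\ge b_j(T)+2\delta\qquad\text{or}\qquad T'(w)\ge b_j(T')+2\delta.$$
Let $T_\lambda=\min(T,T'+\lambda)\in Z(r,X)$ and $r_\lambda=r[X,T_\lambda]$.

*Claim.* If $|\mu-\lambda|\le\delta$, then $r_\mu$ and $r_\lambda$ agree on $X\cup B_\delta(T_\lambda)$.

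Let $v\in B_\delta(T_\lambda)\setminus X$ be on agent $j$. Assume $T'(w)\ge b_j(T')+2\delta$. The other case is symmetric, because $T_\lambda-\lambda=\min(T',T-\lambda)$. For $\nu\in\{\lambda,\mu\}$,
$$T'(w)+\nu\;\ge\;b_j(T')+\lambda+\delta\;\ge\;b_j(T_\lambda)+\delta\;\ge\;T_\lambda(v).$$
Since $v$ is later than $w$, we get $T'(v)+\nu>T_\lambda(v)$. Taking $\nu=\lambda$ shows that $T_\lambda(v)=T(v)$, and then $T_\mu(v)=T(v)$ as well.

Let $u$ be a node of an in-neighbor $i$ of $j$, later than $h_{ij}(x_j)$. By (1), $T'(u)+U_{ij}>T'(w)$, so $T'(u)+\nu+U_{ij}>T(v)$. Hence $T_\nu(u)+U_{ij}\le T_\nu(v)$ iff $T(u)+U_{ij}\le T(v)$. The latter condition does not depend on $\nu$, which proves the claim.

Now let $\hat r$ agree with $r$ on $X$, have no other inputs, and use the pointwise maximum of the functions $h_{ij}$ of $r_\lambda$ and $r_\mu$. The values of $T_\lambda-T_\mu$ lie in an interval of length $\delta$. So a message of age $U_{ij}$ under one of these timings has age at least $L_{ij}$ under the other. It follows that both fit $\hat r$.

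By the claim, $\hat r$ agrees with $r_\lambda$ on the consistent cut $X\cup B_\delta(T_\lambda)$, whose top nodes escape under $T_\lambda$. Lemma 1, with all $T_j$ equal to $T_\lambda$, gives $\hat r\approx r_\lambda$. Likewise $\hat r\approx r_\mu$. Hence all the runs $r_\lambda$ are related by $\approx$.

Finally, on any bounded set of nodes $T_\lambda=T$ for large $\lambda$. The part of $\mathsf{past}(r[X,T],A)$ outside $X$ is bounded, so $r_\lambda\approx r[X,T]$ for large $\lambda$. Symmetrically, $r_\lambda\approx r[X,T']$ for very negative $\lambda$. ∎

**Proof of Theorem 5.** Sufficiency is Theorem 1. For necessity, write $A=A_0\cup A_1$ with both sets rigid and nonempty. Start from the loose cut $X_0$ of Section A.2.

Given $X_k$, let $T_k$ be the greatest timing in $Z(r,X_k)$ that vanishes at a fixed node of $A_{k\bmod2}$. It exists by (F2) and (F3). By rigidity,
$$T_k(v)-T_k(\alpha)\ge T(v)-T(\alpha)\quad\text{for all }v,\ \alpha\in A_{k\bmod2},\ T\in Z(r,X_k).\tag{5}$$
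Put $B=B_{2^{-k}}(T_k)$ and $X_{k+1}=\mathsf{past}(r,X_k\cap B)$. We show that if $X_k$ is loose, then so is $X_{k+1}$, and
$$r[X_k,T_k]\;\approx\;r[X_{k+1},T_k]\;\approx\;r[X_{k+1},T_{k+1}].$$

On each agent, either $X_{k+1}$ equals $X_k$, or $X_{k+1}$ contains $B$. So the first two runs agree on $X_{k+1}\cup B$, and Lemma 1 relates them.

A top node of $X_{k+1}$ is either at or after a top node of $B$, or is a top node of $X_k$. In the first case it escapes under $T_k$. In the second, it escapes under some timing in $Z(r,X_k)\subseteq Z(r,X_{k+1})$, because of a node of $A_0$ or of $A_1$. By (5) it then escapes under $T_k$ or under $T_{k+1}$. So $X_{k+1}$ is loose, and Lemma 3 relates the last two runs.

Since $r\approx r[X_0,T_0]$, common knowledge of $e$ forces $\alpha_0\in X_k$ for all $k$. By (5), condition (4) holds for $\alpha\in A_{k\bmod2}$ and $w\in X_k\cap B$. Lemma 2 yields a besom. ∎

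### A.5 Three nodes with drift

A *guard system* consists of bits, an initial configuration and a goal bit $g$. Each bit has a *guard*, which is a conjunction of tests on other bits. A test has the form $y=0$, $y=1$, or $(y_1=1\vee y_2=1)$. A bit may be flipped whenever its guard holds. The system is *solvable* if the guard of $g$ holds in some reachable configuration.

The system is *colored* if every bit $x$ has a color $c(x)\in\mathbb Z_3$, and each test in its guard is of one of the following kinds:

- **(a)** $y=0$, where $c(y)=c(x)+1$.
- **(b)** $z=1$, where $c(z)=c(x)-1$.
- **(c)** $z_1=1\vee z_2=1$, for distinct bits of color $c(x)-1$. These two bits occur in no other test of kind (b) or (c), and their own guards have no test of kind (c).

**Lemma 4.** Solvability of colored guard systems is PSPACE-hard.

**Proof.** The following problem is PSPACE-complete [9]: given a 3-CNF formula and two of its solutions, are they connected through solutions by flipping one variable at a time? We may assume that each clause has two or three literals, on distinct variables.

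Take one bit per literal. Initially the literals of the first solution are on. The guard of a literal says that its complement is off, and that each clause containing it has another literal on. The guard of a new bit $g$ says that all literals of the second solution are on.

In every reachable configuration, the literals that are on are consistent and meet every clause. They thus describe a subcube of solutions, and consecutive subcubes are nested. Conversely, flipping a variable is simulated by turning one literal off and its complement on. So the system is solvable iff the two solutions are connected.

*Coloring.* Give all existing bits color $0$. For each occurrence of a bit $y$ in a guard, add two private bits $a,b$ as follows.

| Occurrence | Colors of $a,b$ | Initially | Guard of $a$ | Guard of $b$ | Added to guard of $y$ | Replaced by |
|---|---|---|---|---|---|---|
| $y=1$ | $1,2$ | $0,0$ | $y=1\wedge b=0$ | $a=1$ | $a=0$ | $b=1$ |
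| $y=0$ | $2,1$ | $1,1$ | $y=0\wedge b=1$ | $a=0$ | $a=1$ | $b=0$ |

The result is a colored system. Say that $a$ or $b$ is *set* if it differs from its initial value. In every reachable configuration, if $b$ is set then so is $a$, and if $a$ is set then the original condition on $y$ holds. So every flip of an original bit is legal in the original system.

Conversely, a legal flip is simulated by setting the required bits $a,b$, flipping, and resetting them. Hence solvability is preserved. ∎

We associate a weighted graph with each configuration of a colored system. It has a pair of vertices $P_y,Q_y$ for each bit $y$, and a vertex $W_c$ for each color. Its *fixed arcs* are:

- $P_y\to W_{c(y)-1}$ and $Q_y\to W_{c(y)+1}$, of weight $0$. The second arc is omitted if $y$ is the bit $z_1$ of a test of kind (c).
- For each test in the guard of $x$, *test arcs* from both $P_x$ and $Q_x$. They go to $Q_y$ with weight $2$ for kind (a), to $P_z$ with weight $2$ for kind (b), and to $P_{z_1}$ with weight $1$ for kind (c).
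- For each test of kind (c), an arc $Q_{z_1}\to P_{z_2}$ of weight $1$.

There are also *state arcs*. If $y=1$, then $P_y\to Q_y$ has weight $1$ and $Q_y\to P_y$ has weight $0$. If $y=0$, the two weights are exchanged.

**Lemma 5.** If the guard of $x$ holds, then every path from $P_x$ or $Q_x$ to $W_{c(x)}$ has weight at least $3$.

**Proof.** Let $c=c(x)$, and consider a path of weight at most $2$. No pair of color $c$ has an arc to $W_c$, so the path leaves the pair of $x$ by a fixed arc of positive weight.

Suppose that $x=z_1$ and this arc is $Q_{z_1}\to P_{z_2}$. The bit $z_2$ has color $c$, and its test arcs have weight $2$, so the path cannot be completed.

The path therefore follows a test of $x$. For kind (c) it must continue to $z_2$, since the pair of $z_1$ has no arc to $W_c$ and its test arcs have weight $2$. In every case the fixed arcs use up weight $2$. So the path crosses each tested pair at weight $0$: from $Q_y$ to $P_y$ for kind (a), and from $P$ to $Q$ for kinds (b) and (c). This means that the test fails. ∎

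**Proof of Theorem 6.** Fix a colored guard system. Let $N=\max(6,\lceil3/\rho\rceil)$ and $\eta=6/N$.

*The network.* There is an agent $O_c$ for each color, and there are agents $S_{y,m},R_{y,m}$ for each bit $y$ and $1\le m\le N$. The channels are:

- $S_{y,m}\to R_{y,m}$, with bounds $[2-\eta,2+\eta]$. We write $h_{y,m}$ for its function.
- $O_c\to S_{y,m}$, with bounds $[1,80]$.
- $R_{y,m}\to O_c$, with bounds $[1,84]$ if $c=c(y)$, and $[1,80]$ otherwise.

Let $A$ consist of the three nodes $\omega_c=\langle O_c,116\rangle$.

*The clocks.* The agents $R_{y,m}$ have rates in $[1-\rho,1+\rho]$, and all others have rate exactly $1$. Given a timing, put
$$p_{y,m}=T\langle R_{y,m},0\rangle,\qquad p_{y,0}=T\langle S_{y,1},0\rangle+2.$$
Give the vertices of the graph the values $P_y=p_{y,N}$, $Q_y=p_{y,0}$ and $W_c=T\langle O_c,0\rangle$. The specification further requires:

- $T\langle S_{y,m},0\rangle+2=p_{y,m-1}$ and $p_{y,m}\le W_c+36$, for all $y$, $m\geq 1$ and $c$.
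- $a\le b+12w$ for every fixed arc $a\to b$ of weight $w$. For the test arcs of $x$, this is required with every $p_{x,m}$ in place of $a$.

*Reading a configuration from a run.* Let $\Xi_y=\sum_m h_{y,m}(0)$, and set $y=1$ iff $\Xi_y\ge-2$. By (1), $|p_{y,m}-p_{y,m-1}-h_{y,m}(0)|\le\eta$. Summing gives $|P_y-Q_y-\Xi_y|\le6$. Hence
$$y=0\ \Rightarrow\ P_y\le Q_y+4,\qquad\qquad y=1\ \Rightarrow\ Q_y\le P_y+8.$$

Suppose that a test of $x$ fails, and let $c=c(x)$. Its fixed arcs contribute $24$, and the tested pairs contribute at most $8$. So $p_{x,m}\le W_c+32$ for all $m$. By (F1), $\langle R_{x,m},0\rangle\rightsquigarrow\omega_c$, since $32+84=116$. For $c\ne c(x)$ this relation always holds, since $36+80=116$. We have shown:

> $(*)$ If some $\langle R_{x,m},0\rangle$ is outside $\mathsf{past}(r,\omega_c)$, then $c(x)=c$ and the guard of $x$ holds in $r$.

Guards of color $c$ do not mention bits of color $c$. So if $r\sim_{\omega_c}r'$, the configuration of $r'$ arises from that of $r$ by legal flips, at most one per bit.

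*Building a run from a configuration $s$.* Let $\sigma_y=1$ if $y=1$ in $s$, and $\sigma_y=-1$ otherwise. Let $\chi(t)=\min\{1,(t+2)^+/2\}$. In the run $r_s$,
$$h_{y,m}(t)=t+\sigma_y\eta\,\chi(t),$$
all other channels have $h(t)=t-40$, and $e$ occurs at $\langle R_{g,1},0\rangle$. Since $\Xi_y=6\sigma_y$, its configuration is $s$.

Let $\lambda$ be any map from the vertices to $\{0,1,2,3\}$ with $\lambda(a)\le\lambda(b)+w$ for every arc $a\to b$ of weight $w$. The zero map is an example. Give each vertex the value $12\lambda$, interpolate $p_{y,m}$ linearly between $Q_y$ and $P_y$, and put
$$T\langle R_{y,m},t\rangle=t+p_{y,m}-\sigma_y\eta\,(1-\chi(t)).$$
The other clocks have rate $1$ and are determined by these values. This timing meets the specification, since $\eta/2\le\rho$.

It also fits $r_s$. The state arcs give $0\le\sigma_y(p_{y,m}-p_{y,m-1})\le2\eta$. So the age $2+p_{y,m}-p_{y,m-1}-\sigma_y\eta$ on the channel $S_{y,m}\to R_{y,m}$ is within its bounds. Real time minus reading lies in $[0,36]$ for the agents $O$, in $[-2,34]$ for the agents $S$, and in $[-1,37]$ for the agents $R$. All other ages therefore lie in $[2,77]$.

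*Simulating a flip.* Suppose that the guard of $x$ holds in $s$, and let $c=c(x)$. Let $\lambda$ be the distance to $W_c$, truncated at $3$. By Lemma 5, the resulting timing has $W_c=0$ and $p_{x,m}=36$ for all $m$. Obtain $r_{s,x}$ from $r_s$ by using this timing and putting
$$h(t)=\max\{\min(t-40,-2),\;t-118\}$$
on the channels $R_{x,m}\to O_c$. Their ages lie in $[3,83]$, so this is a run.

The change affects $O_c$ only after reading $38$. Each $\omega_{c'}$ sees the agents $R$ up to reading at most $76$, the agents $S$ up to at most $77$, and the other agents $O$ up to at most $37$. So $r_s\sim_{\omega_{c'}}r_{s,x}$ for $c'\ne c$.

In $r_{s,x}$, the node $\omega_c$ sees each $R_{x,m}$ only up to reading $-2$. Let $s'$ be $s$ with $x$ flipped. The functions $h$ of $r_{s,x}$ and $r_{s',x}$ differ only at these agents, after reading $-2$. Therefore
$$r_s\approx r_{s,x}\sim_{\omega_c}r_{s',x}\approx r_{s'}.$$

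*Part 1.* Let $s_0$ be the initial configuration. If the system is solvable, then $r_{s_0}\approx r_{s,g}$ for some $s$. In $r_{s,g}$ the input is outside the past of $\omega_{c(g)}$, so it can be deleted without changing the state at that node. Common knowledge therefore fails.

If the system is not solvable, then by $(*)$ and induction every run $r\approx r_{s_0}$ has a reachable configuration and contains $e$ at $\langle R_{g,1},0\rangle$. So $C_A\mathsf{occurred}(e)$ holds in $r_{s_0}$ iff the system is not solvable. The construction has polynomial size, and PSPACE is closed under complement. Lemma 4 completes the proof.

*Part 2.* Take a bit $y$ with an empty guard, give $g$ the guard $y=0\wedge y=1$, and color the system as in Lemma 4. It is not solvable, so $e$ is common knowledge in $r_{s_0}$. Every bit $x\ne g$ can be flipped in some reachable configuration $s$.

Suppose that $r_{s_0}$ has a besom, with past $X$. By the proof of Theorem 1, $X\subseteq\mathsf{past}(r_{s,x},\omega_{c(x)})$ for each such $x$ and $s$. So $X$ contains no node of any $R_{x,m}$, $x\ne g$, after reading $-2$.

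Choose a configuration $s^*$ that gives $g$ its initial value and satisfies the colored guard of $g$. One exists because that guard tests two distinct private bits. Then $r_{s^*}$ agrees with $r_{s_0}$ on $X$, so it has the same besom. But $r_{s^*}\approx r_{s^*,g}$, where $e$ can be deleted. This contradicts Theorem 1.

*Part 3.* Use the Chinese rings puzzle. Take bits $x_1,\dots,x_k$ and $g=x_{k+1}$, all initially $0$. The guard of $x_1$ is empty. For $i>1$, the guard of $x_i$ says that $x_{i-1}=1$ and all earlier bits are $0$. The configurations of $x_1,\dots,x_k$ form a path, the reflected Gray code. The guard of $g$ first holds at its far end, after $2^k-1$ flips.

After coloring there are $O(k^2)$ bits, so $n=O(k^2)$ for fixed $\rho$. The system is solvable, so common knowledge fails. By $(*)$, each indistinguishability step accounts for at most $k$ flips of $x_1,\dots,x_k$, and $e$ cannot be removed before the guard of $g$ holds. Hence $E_A^m\mathsf{occurred}(e)$ holds for all $m\le(2^k-1)/k$. ∎
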